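# Optimal Coverage Rate of Molecular Hypergraph Grammars on Planar Cages

Claude

*Autonomous unpublished manuscript*

## Abstract

A molecular hypergraph grammar (MHG) generates only molecules that satisfy the valency conditions. Kajino, who introduced MHG, left open a theoretical estimate of its coverage rate, the fraction of molecules that it generates. This paper determines the best possible coverage rate, up to constants in the exponent, for *planar cages*. These are the hydrocarbons $(\mathrm{CH})_{2n}$ whose carbon skeleton is a 3-connected cubic planar graph. Suppose that each non-terminal has at most $k$ bonds and each production rule has at most $w$ bonds. For $k_0\le k\le w$ and $n\ge Ck^3w$, where $k_0$ and $C$ are absolute constants, the optimal coverage rate is
$$\exp\Big(-\Theta\Big(\frac{n\log(2w/k)}{k^3w}\Big)\Big).$$
The upper bound holds for every hyperedge replacement grammar with these parameters, however it is inferred and however many rules it has. An explicit MHG attains it. As a special case, a uniform simple triangulation with $n+2$ vertices has treewidth less than $k$ with probability $\exp(-\Theta(n/k^4))$, for $k\ge k_0$ and $n\ge Ck^4$.

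## 1 Introduction

A grammar-based molecular optimizer can only return molecules that its grammar generates. Kajino (2018) infers an MHG from tree decompositions of training molecules. He proves that its language contains the training set and is contained in the set of valid molecules. For the gap in the second inclusion, he gives an empirical estimate (99.68% of a ZINC test set can be parsed) and notes that he has no theoretical one. He also proposes to improve MHG by optimizing the tree decompositions.

We ask how far any such improvement can go. For a finite set $\mathcal C_n$ of molecules and a grammar $\Gamma$ with language $\mathcal L_\Gamma$, the problem is to maximize
$$\mathrm{cov}_n(\Gamma)=\frac{|\mathcal L_\Gamma\cap\mathcal C_n|}{|\mathcal C_n|}\tag{1}$$
over grammars with at most $k$ bonds per non-terminal and at most $w$ bonds per rule.

Arbitrary valency-respecting graphs are superexponentially numerous, so no fixed grammar comes close to covering them. We take $\mathcal C_n$ to be the planar cages, the family of tetrahedrane, cubane and dodecahedrane. Their number is only exponential, and each is a single ring system that a grammar must take apart.

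There are two obstacles to solving (1). First, a grammar may cut a molecule anywhere, so an upper bound must exclude all tree decompositions at once. Second, the covered molecules are exponentially rare, so results about typical planar graphs do not count them.

Our idea is to encode a cage by a labeled 4-ary tree, in such a way that every subtree encodes a contraction of the dual graph. A large random tree contains many independent subtrees, and the cage is covered only if each of them can be decomposed.

Our main technical result is that $k^3w$ is the size at which this becomes unlikely. In a random triangulation of size $n\gg k^4$, every tree decomposition with separators of size at most $k$ has, with high probability, a bag of size $\Omega(n/k^3)$. For the matching construction, we create one short separator per $\Theta(k^3w)$ atoms, at a cost that is only polynomial in $2w/k$.

## 2 Preliminaries

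We use Kajino's definitions. A *molecular hypergraph* has a hyperedge for each atom and a node for each bond. Every node has degree two, and the cardinality of a hyperedge is fixed by its label.

A *hyperedge replacement grammar* (HRG) has finitely many rules. Each rule replaces a non-terminal hyperedge by a hypergraph, whose external nodes are identified one-to-one with the nodes of that hyperedge. An *MHG* is an HRG that generates only molecular hypergraphs.

**Definition 1.** An HRG has *type* $(k,w)$ if each non-terminal has at most $k$ nodes and each right-hand side has at most $w$ nodes.

**Definition 2.** The grammar $\mathsf{MHG}_{k,w}$ has a starting symbol and one non-terminal of each cardinality $1,\dots,k$. Its terminals are C (four nodes) and H (one node), and all its nodes are single bonds. It contains every rule with at most $w$ nodes in which external nodes have degree one and internal nodes have degree two.

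There are finitely many such rules. Each preserves 2-regularity, as Kajino observed, so $\mathsf{MHG}_{k,w}$ is an MHG.

A *tree decomposition* of a graph is a tree of vertex sets, called bags. Every vertex and every edge lies in a bag, and the bags containing a given vertex form a subtree. Its *adhesion* is the largest intersection of two adjacent bags.

**Definition 3.** A graph is *$(k,w)$-decomposable* if it has a tree decomposition with adhesion at most $k$ and bags of size at most $w$.

This property is preserved by edge contraction. Treewidth less than $k$ is the same as $(k,k)$-decomposability.

Throughout, $d$ denotes graph distance, and $c,C$ denote positive absolute constants that may change from line to line.

## 3 Cage and Labeled Tree

This section introduces cages, labeled trees, and a decoder from trees to graphs. The lemmata are proved in Appendix A.

### 3.1 Cage

Let $\mathcal C_n$ be the set of planar cages $(\mathrm{CH})_{2n}$ up to isomorphism, ignoring stereochemistry. The dual of the skeleton of a cage is a simple triangulation of the sphere with $n+2$ vertices. By Whitney's theorem, this is a bijection between isomorphism classes.

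**Lemma 1.** Let $\Delta$ be the dual triangulation of a cage.

(a) If an HRG of type $(k,w)$ generates the cage, then $\Delta$ is $(2k,2w)$-decomposable.

(b) If $\Delta$ is $(k,w)$-decomposable, then $\mathsf{MHG}_{3k,5w}$ generates the cage.

Let $\Delta_n$ be a uniform rooted simple triangulation with $n+2$ vertices. We use two published results about it.

**Fact 1** (Richmond and Wormald, 1995). For large $n$, at most a fraction $e^{-cn}$ of these triangulations, rooted or unrooted, have a non-trivial automorphism, reflections included.

**Fact 2** (Addario-Berry and Albenque, 2017; Le Gall and Paulin, 2008). The space $(\Delta_n,n^{-1/4}d)$ converges in distribution, in the Gromov–Hausdorff topology, to a compact metric space that is almost surely homeomorphic to the sphere.

### 3.2 Labeled Tree

A *4-ary tree* $\tau$ is either empty or a root with four ordered *slots* holding 4-ary trees $\tau^1,\dots,\tau^4$. The root has label $Y=0$. The slots of a vertex with label $y$ have labels $y-1,\ y,\ y+1,\ y$, and a vertex takes the label of its slot.

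A *subtree* is any connected set of vertices, rooted at its top vertex. A vertex counts as its own ancestor and descendant. We write $\tau_n$ for a uniform 4-ary tree with $n$ vertices.

**Fact 3** (Luczak and Winkler, 2004). The trees $\tau_n$ can be coupled so that $\tau_n$ is a subtree of $\tau_{n+1}$ for every $n$.

### 3.3 Decoder

A *blossoming tree* is a plane tree in which each vertex carries two dangling half-edges, called *stems*. A tour around it yields a cyclic word, with a letter $\mathsf s$ for each stem and a letter $\mathsf e$ for each side of an edge.

Its *closure* is formed as follows. Whenever a stem is followed by two edge sides, we attach the stem to the far end of the second side. This creates a triangle and rewrites $\mathsf{see}$ as $\mathsf e$. When no such step remains, the other stems are attached to two new adjacent vertices, the *poles*.

**Fact 4** (Poulalhon and Schaeffer, 2006; see Caraceni and Stauffer, 2021, Proposition 3.1). The closure of a uniform $n$-vertex blossoming tree with a marked stem is distributed, as a graph, like $\Delta_n$.

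For a blossoming tree $\mathsf B$, let $G(\mathsf B)$ be its closure with the two poles contracted to one vertex $*$. We always discard loops and parallel edges after a contraction.

Define words by $W(\emptyset)=\varepsilon$ and
$$W(\tau)=\mathsf e\,W(\tau^1)\,\mathsf s\,W(\tau^2)\,\mathsf s\,W(\tau^3)\,\mathsf e\,W(\tau^4).\tag{2}$$
The root *owns* the four displayed letters. A blossoming tree read from a marked stem has a unique expression $\mathsf sW(\tau')\mathsf sW(\tau'')$, and every pair $(\tau',\tau'')$ occurs.

Let $\mathsf B(\tau)$ be the blossoming tree with word $\mathsf sW(\tau)\mathsf s$. Our decoder is $G(\tau):=G(\mathsf B(\tau))$.

The vertices of $\mathsf B(\tau)$ are those of $\tau$ and one extra vertex $o$, which owns the two outer letters. Each vertex $y$ of $\tau$ is joined in $\mathsf B(\tau)$ to its *host*:

- The host of the root is $o$.
- If $y$ occupies slot 1, 2 or 3 of $z$, its host is $z$.
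- If $y$ occupies slot 4 of $z$, its host is the host of $z$.

Put $Y(o)=0$, and let $Y(*)$ be one less than the minimum of the other labels. The labels of a vertex and its host differ by at most one.

**Lemma 2.** If a blossoming tree $\mathsf B'$ is a subtree of $\mathsf B$, then $G(\mathsf B')$ is a contraction of $G(\mathsf B)$ that maps each vertex of $\mathsf B'$ to itself. The same holds for $G(\tau')$ and $G(\tau)$ when $\tau'$ is a subtree of $\tau$. In particular, distances between vertices of $\tau'$ are at least as large in $G(\tau)$ as in $G(\tau')$.

**Lemma 3.** The following hold in $G(\tau)$.

(a) Labels of adjacent vertices differ by at most 5.

(b) Every vertex has a *descending path* to $*$, along which labels strictly decrease.

(c) If $u$ is a descendant of $z$ and has a neighbor that is not, then $d(u,z)\le Y(z)-Y(u)+4$.

## 4 Optimal Coverage Rate

**Theoretical Result.** Theorem 4 solves (1) up to constants in the exponent. Theorem 5 is its graph-theoretic form.

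**Theorem 4.** There are absolute constants $c,C,k_0>0$ such that the following hold for all integers $1\le k\le w$ and $n\ge Ck^3w$.

(a) Every HRG $\Gamma$ of type $(k,w)$ satisfies $\mathrm{cov}_n(\Gamma)\le(2w/k)^{-cn/(k^3w)}$.

(b) If $k\ge k_0$, then $\mathrm{cov}_n(\mathsf{MHG}_{k,w})\ge(2w/k)^{-Cn/(k^3w)}$.

**Theorem 5.** Under the same conditions, the probability that $\Delta_n$ is $(k,w)$-decomposable satisfies the upper bound in (a) and, if $k\ge k_0$, the lower bound in (b).

Both theorems are derived in Appendix E from the next two propositions.

**Upper Bound.** We find $\Omega(n/k^4)$ mutually distant vertices that no small connected set separates, unless that set is close to one of them. A single bag must then pass near all of them, using $\Omega(k)$ vertices near each. Appendix C proves the following.

**Proposition 6.** Let $k\ge1$ and $n\ge Ck^4$. With probability at least $1-C(k^4/n)^{1/64}$, every tree decomposition of $G(\tau_n)$ with adhesion at most $k$ has a bag of size at least $cn/k^3$.

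**Lower Bound.** If no descendant of $z$ has a label below $Y(z)-K$, then $O(K)$ vertices separate the descendants of $z$ from the rest. We force this by making the labels climb through the scales $K,2K,\dots,2^\ell K$. Each scale costs a constant factor in probability. Appendix D proves the following.

**Proposition 7.** There are constants $K_0,C_0$ such that, for integers $K\ge K_0$, $\ell\ge0$ and $n\ge16^\ell K^4$,
$$\Pr\big[G(\tau_n)\text{ is }(C_0K,\;C_016^\ell K)\text{-decomposable}\big]\ge\exp\Big(-\frac{C(\ell+1)n}{16^\ell K^4}\Big).$$

## 5 Application to Grammar Design

Define the *loss* of a grammar as $\limsup_n-\frac1n\log\mathrm{cov}_n(\Gamma)$. By Theorem 4, for $k_0\le k\le w$, the least loss of type $(k,w)$ is $\Theta\big(\log(2w/k)/(k^3w)\big)$. This separates two ways to reach a small loss $\delta$ on cages.

- **Larger rules only.** For fixed $k\ge k_0$, rules of size $\Theta_k(\delta^{-1}\log\delta^{-1})$ are necessary and sufficient. Necessity holds for every fixed $k$. It therefore applies to Kajino's implementation, whose non-terminals have at most four nodes on hydrocarbons.
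- **Larger non-terminals as well.** If $k$ may grow, rules of size $\Theta(\delta^{-1/4})$ are necessary and sufficient.

There are $(256/27)^{n+o(n)}$ simple triangulations with $n+2$ vertices (Tutte, 1962). By Theorem 5, those of treewidth less than $k$ have upper and lower exponential growth rates $256/27-\Theta(k^{-4})$ as $k\to\infty$.

## 6 Related Work

Kajino's algorithm extends the HRG inference of Aguiñaga et al. (2016). Later molecular grammars include those of Kraev and Harley (2019), Guo et al. (2022) and Huang et al. (2026). To our knowledge, coverage has been assessed only empirically in this line of work.

The language of an HRG has bounded treewidth (Lautemann, 1988). Together with pattern theorems for random triangulations (Richmond and Wormald, 1988; Bender et al., 1992), this implies that each fixed HRG covers an exponentially small fraction of cages. Our contribution is the order of the exponent, uniformly in $k$ and $w$. We are not aware of earlier matching bounds, even for $k=w$.

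Two results on quadrangulations are closest to ours. Bouttier et al. (2003b) count trees whose labels stay in a strip, which corresponds to bounding the radius of a map. Le Gall and Lehéricy (2019) show that, in the infinite random quadrangulation, separating a ball of radius $r$ from infinity typically takes a cycle of length $\Theta(r)$. Neither paper bounds from above the number of maps that admit some decomposition. From the latter we borrow the observation that a short cycle cannot block two distant descending paths.

Several of our tools also have earlier sources. Caraceni and Stauffer (2021) relate simple triangulations to 4-ary trees, and relate leaf deletion to collapsing an edge. Lemma 2 is a version of their observation. Labels on blossoming trees appear in Addario-Berry and Albenque (2017), and Lemma 3(c) is a variant of the standard cactus bound. Explicit solutions of recursions like (5) go back to Bouttier et al. (2003a). The parity argument in Lemma 14 follows Timár (2013).

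## 7 Conclusion and Future Work

We have determined the optimal coverage rate of MHG on large planar cages, up to constants in the exponent, when $k$ exceeds an absolute constant.

The result has three limitations. It counts all cages equally, whether or not they can be synthesized, so it is consistent with high coverage on small drug-like molecules. Its constants are not explicit, because Fact 2 is qualitative. Finally, we have not minimized the number of rules in $\mathsf{MHG}_{k,w}$.

One future direction is to extend the theorem to all planar molecules. Another is to decide whether $k^4$ times the least loss of type $(k,k)$ converges.

## References

- L. Addario-Berry and M. Albenque. The scaling limit of random simple triangulations and random simple quadrangulations. *Ann. Probab.*, 2017.
- S. Aguiñaga, R. Palacios, D. Chiang and T. Weninger. Growing graphs from hyperedge replacement graph grammars. *CIKM*, 2016.
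- E. Bender, Z. Gao and L. B. Richmond. Submaps of maps I. *J. Combin. Theory B*, 1992.
- J. Bouttier, P. Di Francesco and E. Guitter. Geodesic distance in planar graphs. *Nucl. Phys. B*, 2003a.
- J. Bouttier, P. Di Francesco and E. Guitter. Random trees between two walls: exact partition function. *J. Phys. A*, 2003b.
- A. Caraceni and A. Stauffer. Growing uniform planar maps face by face. arXiv:2110.14575, 2021.
- M. Guo et al. Data-efficient graph grammar learning for molecular generation. arXiv:2203.08031, 2022.
- Y. Huang et al. Higher-order molecular grammars for generative and foundation models in chemistry. arXiv:2610.02186, 2026.
- H. Kajino. Molecular hypergraph grammar with its application to molecular optimization. arXiv:1809.02745, 2018.
- E. Kraev and M. Harley. Probabilistic hypergraph grammars for efficient molecular optimization. arXiv:1906.01845, 2019.
- C. Lautemann. Decomposition trees: structured graph representation and efficient algorithms. *CAAP*, 1988.
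- J.-F. Le Gall and T. Lehéricy. Separating cycles and isoperimetric inequalities in the uniform infinite planar quadrangulation. *Ann. Probab.*, 2019.
- J.-F. Le Gall and F. Paulin. Scaling limits of bipartite planar maps are homeomorphic to the 2-sphere. *GAFA*, 2008.
- M. Luczak and P. Winkler. Building uniformly random subtrees. *Random Struct. Algorithms*, 2004.
- D. Poulalhon and G. Schaeffer. Optimal coding and sampling of triangulations. *Algorithmica*, 2006.
- L. B. Richmond and N. Wormald. Random triangulations of the plane. *European J. Combin.*, 1988.
- L. B. Richmond and N. Wormald. Almost all maps are asymmetric. *J. Combin. Theory B*, 1995.
- Á. Timár. Boundary-connectivity via graph theory. *Proc. AMS*, 2013.
- W. T. Tutte. A census of planar triangulations. *Canad. J. Math.*, 1962.

## Appendix A: Proofs for Section 3

We first describe the edges of $G(\mathsf B)$. Repeat the tour periodically and index its corners by $t\in\mathbb Z$, so that letter $t$ leads from corner $t$ to corner $t+1$. Let $v(t)$ be the vertex at corner $t$. Let the *height* $H$ increase by one at each $\mathsf s$ and decrease by one at each $\mathsf e$. It increases by two per period.

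Let $\sigma(t)$ be the first corner after $t$ of height $H(t)-1$. If there is none, put $\sigma(t)=\infty$, with $\sigma(\infty)=\infty$ and $v(\infty)=*$. Then
$$\text{the edges of }G(\mathsf B)\text{ are the pairs }\{v(t),v(\sigma(t))\}.\tag{3}$$

To see this, note that each current letter $\mathsf e$ during the closure spans an interval $[t,\sigma(t)]$. This holds initially and is preserved by $\mathsf{see}\to\mathsf e$. At the end, no two letters $\mathsf e$ are consecutive. Hence the height never falls below the starting height of a remaining stem, and $\sigma=\infty$ there.

For $\mathsf B(\tau)$, we start the word $\mathsf sW(\tau)\mathsf s$ at height $-1$, and call the corners at which its letters start the *base period*. By (2), the corners of a vertex $u$ in the base period have heights within one of $Y(u)$, and one of them has height $Y(u)-1$.

*Proof of Lemma 1.* (a) In the parse tree, the rules containing a given bond form a subtree. Each rule contains at most $w$ bonds, and at most $k$ bonds cross each tree edge. Replace each C–C bond by the two ends of its dual edge.

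Consecutive edges around a vertex $u$ of $\Delta$ lie on a common face. They are thus bonds of one carbon atom and occur in a common rule. Therefore the subtrees of the edges at $u$ have a connected union, and $u$ crosses a tree edge only if one of these edges does. This gives the required decomposition.

(b) Assign each carbon atom, together with its hydrogen atom and C–H bond, to a bag containing its dual triangle. Delete the branches that contain no atom. Place each C–C bond on the tree path between its two atoms. Both ends of its dual edge lie in every bag on that path.

By planarity, a tree node receives at most $3w$ C–C bonds, hence at most $2w$ carbon atoms and $5w$ bonds in total. Likewise, at most $3k$ bonds cross a tree edge.

Root the tree. At each tree node, form a rule from its atoms and one non-terminal per child, with the bonds shared with the parent as external nodes. Each bond occupies a path with an atom at each end, so the degree conditions of Definition 2 hold. ∎

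*Proof of Lemma 2.* It suffices to delete one leaf $z$. Its letters $\mathsf{esse}$ run from a corner $t$ to $t+4$, both belonging to its neighbor. Put $p=\sigma(t+4)$. Later copies of $z$ are higher, so neither $p$ nor $\sigma(p)$ is a corner of $z$. We have
$$\sigma(t+1)=\sigma(p),\qquad\sigma(t+2)=p,\qquad\sigma(t+3)=t+4.$$
Of the three corners of $z$, only $t+1$ is a value of $\sigma$. After the deletion, the corners formerly sent to $t+1$ are sent to $p$, and nothing else changes. By (3), this is the effect of contracting the edge $\{z,v(p)\}$.

For a subtree $\tau'$ of $\tau$, the tree $\mathsf B(\tau')$ is the subtree of $\mathsf B(\tau)$ spanned by $\tau'$ and the host of its top vertex. ∎

*Proof of Lemma 3.* Let $t$ be in the base period. If $\sigma(t)$ is finite, it lies less than one period after $t$, because heights increase from one period to the next. Its copy in the base period therefore has height $H(t)-1$ or $H(t)-3$. If $\sigma(t)=\infty$, then $H(t)$ is at most the minimum height of the next period, which is $Y(*)+2$. This gives (a). Taking $t$ to be the lowest corner of a vertex gives a neighbor with a smaller label, which proves (b).

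For (c), the letters owned by the descendants of $z$ form an interval $[p,p']$ with $H(p)=H(p')=Y(z)$. Each corner in it belongs to a descendant of $z$, or belongs to the host of $z$ and has height $Y(z)$. Write the given edge as in (3), with the corner of $u$ in $[p,p']$.

*Case 1: the other corner is in $[p,p']$.* Then $u$ is adjacent to the host of $z$, so $d(u,z)\le2$ and $Y(u)\le Y(z)+2$.

*Case 2: $u=v(t)$ and $\sigma(t)>p'$.* Then $\sigma(t)=\sigma^j(p')$ with $j=H(p')-H(t)+1\le Y(z)-Y(u)+2$, and $d(u,z)\le j+2$.

*Case 3: $u=v(\sigma(t))$ and $t<p$.* Then $\sigma(t)=\sigma^j(p)$ with $j\le Y(z)-Y(u)+1$, and $d(u,z)\le j+1$. ∎

## Appendix B: Random Trees

Let $\mathcal T$ be the random 4-ary tree in which every slot, including the initial one, is filled independently with probability $1/4$. A given tree with $n$ vertices has probability $(1/4)^n(3/4)^{3n+1}$. Thus $\mathcal T$ conditioned on size $n$ is $\tau_n$.

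Let $Z_j$ be the total size of $j$ independent copies of $\mathcal T$. The Otter–Dwass formula and the local bound for the binomial distribution give, with $N=4n+j$,
$$\Pr[Z_j=n]=\frac jN\Pr[\mathrm{Bin}(N,\tfrac14)=n]\le CjN^{-3/2}e^{-cj^2/N}\le Cj^{-2}.\tag{4}$$
The same formula gives $\Pr[|\mathcal T|=n]=\Theta(n^{-3/2})$. It follows that $\Pr[Z_j\ge n]\le Cj/\sqrt n$ and $\Pr[Z_j\le n]\le e^{-cj/\sqrt n}$ for $n\ge1$.

In a uniform word $\mathsf sW(\tau')\mathsf sW(\tau'')$ with $|\tau'|+|\tau''|=n$, the tree $\tau''$ is empty with probability $\frac34\Pr[Z_1=n]/\Pr[Z_2=n]\ge c$. By Fact 4, we obtain:

$(\dagger)$ The law of the closure of $\mathsf B(\tau_n)$ is at most $C$ times the law of $\Delta_{n+1}$.

A *random segment of length $t$* is a downward path of $t$ vertices, called its *spine*. Each spine vertex chooses a uniform slot for the next one, and the last chosen slot is left *open*. The other $3t$ slots hold independent copies of $\mathcal T$, called *side trees*. Read in either direction, the spine labels form a random walk with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$.

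Let $P_t$ be the law obtained by filling the open slot with a marked vertex $x$ that has four further side trees.

**Lemma 8.** Let $m\ge5$ and $n\ge2m$. One can select at least $n/(8m)$ disjoint subtrees of $\tau_n$, called *parts*, with sizes in $[m/5,m]$. Conditionally on a record that determines their number and sizes, the parts are independent and uniform.

**Lemma 9.** Let $x$ be a uniform vertex of $\tau_n$, let $n^{-1/2}\le\varepsilon\le1$, and let $E$ be an event about a tree with a marked vertex. Suppose that for each $t\ge\varepsilon\sqrt n$, under $P_t$, the event $E$ is contained in an event of probability at most $\eta$ that does not depend on some fixed set of at least $t/2$ side trees. Then $\Pr[(\tau_n,x)\in E]\le C(\varepsilon^2+\eta/\varepsilon)$.

**Lemma 10.** Consider the recursion
$$a_i=\tfrac34+\tfrac14a_{i-1}a_i^2a_{i+1}\qquad(i\ge1).\tag{5}$$

(a) If $a_i\in[0,1]$ satisfy (5) with "$\le$", and $a_0\le1-j^{-2}$ for some $j\ge1$, then $a_i\le1-(j+i)^{-2}$ for all $i$.

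(b) For $i>0$, the tree $\mathcal T$ has a label $\le-i$ with probability at most $i^{-2}$. The same holds for a label $\ge i$.

*Proof of Lemma 8.* Work from the leaves upward, and cut off a vertex with its remaining descendants as soon as they number at least $m$. Each piece consists of a cut vertex and four trees of size less than $m$, and a top tree of size less than $m$ remains. There are at least $(n-m)/(4m)\ge n/(8m)$ pieces. From each, select the first largest of its four trees. It has size at least $(m-1)/4\ge m/5$.

Record the sizes of all these small trees. Also record, for each cut vertex, which empty slot of which small tree it occupies, numbering empty slots from left to right. A tree of size $s$ always has $3s+1$ empty slots. Replacing the small trees by arbitrary trees of the same sizes therefore gives exactly the trees with the same record. ∎

*Proof of Lemma 9.* A tree $\tau$ with a marked vertex at depth $t$ has $P_t$-probability $4\Pr[\mathcal T=\tau]$. Therefore
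$$\Pr[(\tau_n,x)\in E]\le C\sqrt n\,\sum_tP_t[E,\ \text{size}=n].$$
For $t<\varepsilon\sqrt n$, the summand is at most $C(t+1)n^{-3/2}$ by (4). For larger $t$, condition on everything except the unused side trees. By (4), the summand is then at most $C\eta t^{-2}$. Summing proves the claim. ∎

*Proof of Lemma 10.* Put $q_j=1-j^{-2}$. Since $q_{j-1}q_j^2q_{j+1}=1-4j^{-2}$, the sequence $(q_{j+i})_i$ solves (5).

Suppose that $a,b$ take values in $[0,1]$ and satisfy (5) with "$\le$" and "$\ge$", respectively. Suppose also that $a_0\le b_0$ and $b_i\to1$. We claim that $a\le b$. Otherwise $a_i-b_i$ has a positive maximum $\delta$, first attained at some $i\ge1$. The two products in (5) then differ by less than $4\delta$, which gives $\delta<\delta$.

Taking $b_i=q_{j+i}$ proves (a). For (b), let $b_i$ be the probability that $\mathcal T$ has no label $\le-i$. This sequence solves (5), tends to one, and has $b_0=3/4=q_2$. Hence $b_i\ge q_{i+2}$. Exchanging slots 1 and 3 negates all labels and gives the last assertion. ∎

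## Appendix C: Proof of Proposition 6

Fix $k$. A vertex $x$ of $\tau$ is *anchored at level $h$* if there are two vertices of label $h$ such that:

- they are at distance at least $13k$ in $G(\tau)$, and
- both are joined to $x$ by paths in $\tau$ whose labels are all at least $h$.

By Lemma 2, a vertex anchored within a subtree is anchored in the whole tree, at the correspondingly shifted level.

Let $\mu(x)$ be the minimum label on the path from the root to $x$. For integers $r\ge k$, $R\ge1$ and a constant $M$, we consider four conditions on $x$. Here $j$ ranges over integers.

- $(\mathrm A_r)$: $\mu(x)\le\min\{0,Y(x)\}-2r$.
- $(\mathrm B_r)$: $x$ is anchored at every level $Y(x)-jk\ge\mu(x)$ with $jk\ge r$.
- $(\mathrm C_r)$: the root is anchored at every level $-jk\ge\mu(x)$ with $jk\ge r$.
- $(\mathrm D_R)$: $x$ has an ancestor $z$ with $Y(z)\le Y(x)-24R$ and at most $MR^4$ descendants.

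Lemmata 11 and 12 show that most vertices satisfy these conditions. Lemmata 13 and 14 turn such vertices into a large bag.

**Lemma 11.** There are integer constants $A_2\ge A_1$ such that, for all $k\ge1$ and $i\ge0$, the root of $\mathcal T$ exists and is anchored at level $-A_1k-i$ with probability at least $(A_2k+i)^{-2}$.

**Lemma 12.** Let $x$ be a uniform vertex of $\tau_n$.

(a) One of $(\mathrm A_r),(\mathrm B_r),(\mathrm C_r)$ fails with probability at most $C\sqrt\beta$, where $\beta=\sqrt{k/r}+rn^{-1/4}$.

(b) For a suitable constant $M$ and all $n\ge MR^4$, condition $(\mathrm D_R)$ fails with probability at most $1/10$.

**Lemma 13.** Let $r,r'\ge k$, and let $x,y$ satisfy $(\mathrm A_{r'})$, $(\mathrm B_r)$ and $(\mathrm C_{r'})$. Let $S$ be a connected set of at most $k$ vertices of $G(\tau)$, at distance at least $r+6k$ from both $x$ and $y$. Then $S$ does not separate $x$ from $y$.

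**Lemma 14.** Let $R\ge k$ be an integer. Let $X$ be a set of at least four vertices of $G=G(\tau)$ with pairwise distances greater than $4R$. Suppose that no connected set of at most $k$ vertices separates two vertices of $X$ that are both at distance at least $R$ from it. Then every tree decomposition of $G$ with adhesion at most $k$ has a bag of size at least $R|X|$.

*Proof of Lemma 11.* We first note a standard consequence of Fact 2. For every $\varepsilon>0$ there is $\delta>0$ such that the following has probability at most $1/5$ for all large $n$:

$(\ddagger)$ Some set of diameter at most $\delta n^{1/4}$ in $G(\tau_n)$ separates two vertices that are at distance at least $\varepsilon n^{1/4}/30$ from it.

Suppose not. Contracting the poles changes distances by at most one. So by $(\dagger)$, along a subsequence, $\Delta_n$ has with probability bounded below a separator of diameter $o(n^{1/4})$ with a vertex at distance $\Omega(n^{1/4})$ on each side. Realize the convergence in Fact 2 almost surely. With positive probability, such separators exist infinitely often. Along a further subsequence, their two sides converge to closed sets that cover the limit space, meet in one point, and each contain another point. This is impossible in a sphere.

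By Fact 2 and $(\dagger)$, we can fix $\varepsilon$ so that $G(\tau_n)$ has diameter at least $5\varepsilon n^{1/4}$ with probability at least $0.9$, for large $n$. By Lemma 3(b), the diameter is at most $2(\max_\tau Y-\min_\tau Y+1)$. By symmetry of the labels, $\min_\tau Y\le-\varepsilon n^{1/4}$ with probability at least $0.45$.

Put $h=A_1k$ and $N=(2h/\varepsilon)^4$, and let $N\le n\le2N$. On the last event, $\min_\tau Y\le-2h$. Let $F$ be the set of vertices of label $-h$ whose proper ancestors all have larger labels.

Any path from the root to $*$ leaves the set formed by $o$ and the vertices of $\tau_n$ with no ancestor in $F$. The first vertex $u$ outside this set has $Y(u)\ge-h-4$. For large $A_1$, it follows that $u\ne*$, so $u$ descends from some $z\in F$. By Lemma 3(c), $d(u,z)\le8$.

Thus the 8-neighborhood of $F$ separates the root from $*$. Its distance from both is at least $h/5-8\ge\varepsilon n^{1/4}/30$. If the root is not anchored at level $-h$, this neighborhood has diameter at most $29k$, which is at most $\delta n^{1/4}$ for large $A_1$. Then $(\ddagger)$ occurs.

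The root of $\tau_n$ is therefore anchored at level $-h$ with probability at least $1/4$. Since $\Pr[N\le|\mathcal T|\le2N]\ge c/\sqrt N$, the case $i=0$ follows for large $A_2$.

Finally, let $a_i$ be the probability that the event in the lemma fails. For $i\ge1$, the root is anchored if one of its children is anchored at that level within its own tree of descendants. So $(a_i)$ satisfies (5) with "$\le$", and Lemma 10(a) applies. ∎

*Proof of Lemma 12.* (a) We work under $P_t$. Condition $(\mathrm A_r)$ fails with probability at most $Cr/\sqrt t$, by the reflection principle.

Fix $j>A_1$ and put $h=Y(x)-jk$. Walk from $x$ toward the root until the label first equals $h+A_1k$. At each earlier vertex $z$, test whether the root of its first side tree is anchored at level $h$ within that tree. One success anchors $x$. Given the spine, the tests are independent. By Lemma 11, the test at $z$ succeeds with probability at least $J^{-2}$, where
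$$J=Y(z)-h-A_1k+A_2k+1.$$

For $f(J)=J^{-3/2}$, we have
$$\tfrac14\big(f(J-1)+2f(J)+f(J+1)\big)=f(J)\big(1+\tfrac{15}{16}J^{-2}+O(J^{-4})\big).$$
We may enlarge $A_2$ so that the right-hand side is at most $f(J)/(1-J^{-2})$ for $J>A_2$. Then $f(J)$, multiplied by the product of $1-J^{-2}$ over the earlier vertices, is a supermartingale.

The walk starts with $J\ge jk$ and stops at $J=A_2k+1$. By optional stopping, it reaches the stopping level with no successful test with probability at most $Cj^{-3/2}$. This event contains the failure of $(\mathrm B_r)$ at level $h$. The same bound is trivial for $j\le A_1$.

Summing over $j\ge r/k$ gives $C\sqrt{k/r}$. Walking from the root toward $x$ gives the same bound for $(\mathrm C_r)$.

None of these events uses the second side tree of any spine vertex. We may assume $\beta\le1$. Lemma 9, with $\varepsilon=\beta^{1/3}$ and $\eta=C\beta\varepsilon^{-1/2}$, now gives (a).

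(b) Let $a$ be a large integer, $t_0=aR^2$ and $M=2a^3$. Under $P_t$ with $t\ge2t_0$, the walk from $x$ fails to descend by $24R$ within $t_0$ steps with probability at most $C/\sqrt a$. The lowest $3t_0+4$ side trees have total size at least $a^3R^4$ with probability at most $C/\sqrt a$. Outside these two events, $(\mathrm D_R)$ holds. Neither event uses the higher side trees. Apply Lemma 9, choosing first $\varepsilon$ small and then $a$ large. ∎

*Proof of Lemma 13.* Put $g=\max_SY+2$ and $G=G(\tau)$. Adjacent vertices of $\tau$ are adjacent in $G$ or have the same host. Hence a path of $\tau$ with labels at least $g$ lies in one component of $G-S$.

Let $g\le h<g+k$. By Lemma 3(a), all labels of $S$ exceed $h-6k$. If a descending path from $u$ meets $S$, it therefore does so in fewer than $Y(u)-h+6k$ steps. Two vertices of label $h$ whose descending paths both meet $S$ are thus at distance less than $13k$. Consequently, a vertex anchored at level $h$ is connected to $*$ in $G-S$.

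If $\mu(x),\mu(y)\ge g$, both vertices are connected to the root, and we are done. So assume $\mu(y)<g$, and choose $h\in[g,g+k)$ congruent to $Y(y)$ modulo $k$. If $Y(y)-h\ge r$, then $y$ is anchored at level $h$. Otherwise its descending path misses $S$, because $d(y,S)\ge r+6k$. In both cases $y$ is connected to $*$.

If $\mu(x)<g$, the same argument applies to $x$. If $\mu(x)\ge g$, then $x$ is connected to the root, and $g\le-2r'$ by $(\mathrm A_{r'})$. The multiple $h$ of $k$ in $[g,g+k)$ then satisfies $\mu(y)<h\le-r'$. By $(\mathrm C_{r'})$ for $y$, the root is anchored at level $h$. So $x$ is also connected to $*$. ∎

*Proof of Lemma 14.* Write $N(P)$ for the set of vertices outside $P$ that have a neighbor in $P$.

We first show that if $P$ and its complement are connected, then so is $N(P)$. Suppose that $N(P)$ splits into non-empty sets $S_1,S_2$ with no edge between them. Every triangle contains an even number of edges from $P$ to $S_1$. However, some cycle leaves $P$ once through $S_1$ and returns once through $S_2$. This is impossible, because $G$ is a contraction of a triangulation, so triangles generate its cycle space.

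Fix the decomposition. A *core* is a component $Q$ of the subgraph induced by a bag $B$. Let $P$ be a component of $G-Q$. Its complement is connected. So both $N(P)$ and the set $I$ of vertices of $P$ adjacent to $Q$ are connected.

The set $I$ avoids $B$, since $Q$ is a component of $G[B]$. The bags meeting $I$ therefore all lie beyond a single neighbor $B'$ of $B$. It follows that
$$N(P)\subseteq B\cap B',\qquad|N(P)|\le k.\tag{6}$$

Call $P$ *heavy* if it contains more than half of $X$. We claim that some core has no heavy component. Otherwise, choose $B$, $Q$ and a heavy $P$ with $|P|$ minimum, and fix $u\in I$.

By (6), the connected set $N(P)$ lies in a core $Q'$ of $B'$. The heavy component of $G-Q'$ meets $P$ and avoids $N(P)$. It is thus contained in $P$, and equals $P$ by minimality. We can therefore repeat the step from $B'$ indefinitely. Each step moves closer to the bags containing $u$, yet no bag reached contains $u$. This is a contradiction.

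Let $Q$ be a core with no heavy component. Suppose that $x\in X$ has $d(x,Q)\ge R$, and let $P$ be its component in $G-Q$. At least two vertices of $X$ lie outside $P$. The connected set $N(P)$ has at most $k\le R$ vertices, so at least one of the two is at distance at least $R$ from it. This contradicts the hypothesis.

Thus $Q$ comes within distance less than $R$ of every $x\in X$. Being connected, it contains a vertex at each distance $R,\dots,2R$ from each $x$. The balls of radius $2R$ around $X$ are disjoint, so $|Q|\ge R|X|$. ∎

*Proof of Proposition 6.* Let $\lambda=n/k^4$ be large. With a large integer constant $r_0$, put
$$r=r_0k,\qquad R=r+6k,\qquad r'=\lceil\lambda^{1/16}\rceil k,\qquad m=\lceil\lambda^{1/2}\rceil k^4.$$

Take the parts given by Lemma 8. Call a vertex of a part *locally good* if it satisfies $(\mathrm A_{r'})$, $(\mathrm B_r)$ and $(\mathrm D_R)$ within that part. By Lemma 12, a uniform vertex of a part is locally good with probability at least $3/4$, once $r_0$ and then $\lambda$ are large.

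So, independently for each part, at least half of its vertices are locally good with probability at least $1/2$. By Chebyshev's inequality, this happens for at least a quarter of the parts, except with probability $O(\lambda^{-1/2})$. There are then at least $n/320$ locally good vertices.

By Lemma 12(a) and Markov's inequality, all but $n/640$ vertices satisfy $(\mathrm A_{r'})$, $(\mathrm B_{r'})$ and $(\mathrm C_{r'})$ in $\tau_n$, except with probability $O(\lambda^{-1/64})$. Let $X_0$ be the set of locally good vertices among these, so that $|X_0|\ge n/640$.

A locally good vertex $x$ is anchored at all levels $Y(x)-jk$ with $r\le jk\le r'$. Hence every vertex of $X_0$ satisfies $(\mathrm B_r)$ in $\tau_n$.

For $x\in X_0$, let $z_x$ be the ancestor given by $(\mathrm D_R)$ in its part. By Lemma 3(c), any path from $x$ to a non-descendant of $z_x$ visits a descendant with label at most $Y(x)-20R$. By Lemma 3(a), such a path has length greater than $4R$.

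So if $x,y\in X_0$ and $d(x,y)\le4R$, then $y$ descends from $z_x$ and $x$ descends from $z_y$. Since the parts are disjoint subtrees, this forces $x$ and $y$ into the same part. Their positions in the preorder of that part then differ by less than $MR^4$.

A greedy choice now yields $X\subseteq X_0$ with pairwise distances greater than $4R$ and $|X|\ge n/(1280MR^4)\ge4$. Lemmata 13 and 14 give a bag of size at least $R|X|\ge cn/k^3$. ∎

## Appendix D: Proof of Proposition 7

By (3), each letter $t$ defines an edge, which we regard as owned by the owner of the letter. For a set $U$ of owners, let $\partial U$ be the set of vertices incident both with an edge owned in $U$ and with an edge owned outside $U$. A *hole* of a subtree $U$ is a vertex outside $U$ whose parent in $\tau$ lies in $U$.

Lemma 15 bounds the separators. Lemma 16 supplies the building blocks.

**Lemma 15.** Let $U$ be a subtree with $j$ holes. Suppose that the labels of its top vertex and of its holes are at most $\min_UY+D$. Then $|\partial U|\le2(j+1)(D+2)+j+2$.

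**Lemma 16.** There are constants $K_0,c_1,C_1$ such that the following holds for $K_0\le K\le\rho$ and $\rho^2\le t\le2\rho^2$. With probability at least $c_1$, a random segment of length $t$ is *good at scale $\rho$*, meaning that:

1. its labels are at least $-\rho$, and its open slot has label at least $2\rho$;
2. its size lies in $[c_1\rho^4,C_1\rho^4]$;
3. it can be partitioned into at most $C_1\rho^4/K^4$ subtrees, called *cells*, in each of which the labels vary by at most $4K$.

*Proof of Lemma 15.* Set aside $*$ and the hosts of the top vertex and of the holes. These are at most $j+2$ vertices. Let $u$ be any other vertex of $\partial U$.

A letter next to a corner of $u$ is owned by $u$ or by a vertex hosted by $u$. Because $u$ was not set aside, that owner lies in $U$ exactly when $u$ does. Since $u\in\partial U$, it follows that $u=v(\sigma(t))$ for some $t$ such that exactly one of the letters $t$ and $\sigma(t)-1$ is owned in $U$.

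Shift by periods so that this letter lies in the base period. Both letters start at height $H(t)$, so $H(t)\ge\min_UY-1$.

The letters of $U$ in the base period form at most $j+1$ intervals. The heights of their endpoints are labels of the top vertex or of holes. One such endpoint $p$ lies strictly between $t$ and $\sigma(t)$. Hence $H(t)\le H(p)\le\min_UY+D$, and $\sigma(t)$ is the first corner after $p$ of height $H(t)-1$. There are at most $2(j+1)$ choices of $p$ and $D+2$ choices of $H(t)$. ∎

*Proof of Lemma 16.* **Property 1.** By Donsker's theorem, the spine stays above $-\rho/2$ and ends above $2\rho$ with probability bounded below. Given such a spine, each side tree has a label below $-\rho$ with probability at most $4/\rho^2$, by Lemma 10(b). There are at most $6\rho^2$ side trees. So property 1 has probability at least a constant $c_2$.

**Property 2.** By the tail bounds following (4), the size lies in $[c_3\rho^4,C_3\rho^4]$ except with probability $c_2/4$, for suitable constants $c_3,C_3$.

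**Property 3.** Process $\mathcal T$ from the leaves upward. Cut off a vertex with its remaining descendants when one of their labels differs from its own by $K$. Each piece has labels within $K$ of its top label. Let $\pi$ be the probability that $\mathcal T$ is non-empty and its root is cut. We show that $\pi\le CK^{-4}$.

Call a tree *narrow* if no vertex has a descendant whose label differs from its own by $K$. The tree left after all cuts is narrow, and it is empty with probability $\frac34+\pi$. By induction, it equals a given narrow tree of size $s$ with probability $(\frac14)^s(\frac34+\pi)^{3s+1}$. Summing over narrow trees gives
$$1=\mathbb E\big[(1+\tfrac43\pi)^{3|\mathcal T|+1};\ \mathcal T\text{ narrow}\big]\ge\Pr[\mathcal T\text{ narrow}]+4\pi\,\mathbb E\big[|\mathcal T|;\ \mathcal T\text{ narrow}\big].$$

A tree that is not narrow has a label of absolute value at least $K/2$. By Lemma 10(b), this has probability at most $8/K^2$. The last expectation is therefore at least $s(c/\sqrt s-8/K^2)$ for every $s\ge1$. Taking $s$ to be a small constant times $K^4$ makes this $\Omega(K^2)$. Hence $\pi\le CK^{-4}$.

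Decomposing along the path to a cut vertex, we get
$$\mathbb E\big[\#\text{cuts};\ |\mathcal T|\le s\big]\le\pi\sum_{i\ge0}\Pr[Z_{3i}\le s]\le C\sqrt s/K^4.$$
Apply this to each of the $3t$ side trees, with $s=C_3\rho^4$. On the event that the size bound holds, their expected total number of cuts is $O(\rho^4/K^4)$.

Also cut the spine whenever its label has moved by $K$ since the previous cut. By orthogonality of martingale increments, this adds at most $t/(2K^2)\le\rho^4/K^4$ cuts in expectation. A stretch of the spine, with the remainders of its side trees, has labels within $2K$ of its top label.

By Markov's inequality, for large $C_1$, the size bound holds and property 3 fails with probability at most $c_2/4$. Take $c_1=\min\{c_2/2,c_3\}$. ∎

*Proof of Proposition 7.* Put $r=2^\ell K$ and $q=\lceil n/(c_1r^4)\rceil$. A *round* consists of good segments at scales $K,2K,\dots,r$, each inserted in the open slot of the previous one. Join $q$ rounds in the same way and leave the final slot empty. The resulting tree $\tau$ has size between $n$ and $Cn$.

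**Decomposition.** Within a round, the segment at scale $2^iK$ with $i\ge1$ starts at least $2^iK$ above the first label of the round. So no label in a round is more than $K$ below its first label, and the next round starts higher.

Let $U_i$ be the union of rounds $i,\dots,q$. It has no holes, so Lemma 15 gives $|\partial U_i|=O(K)$.

Each round has $O(16^\ell)$ cells. Mark their top vertices and the top vertex of the next round. Also mark all lowest common ancestors of marked vertices, which at most doubles the number of marks. Refine the cells by starting a new cell at each mark. Every cell now has at most four holes, since at most one lies below each slot of its top vertex.

Build a rooted tree of sets as follows.

- The root $\tau\cup\{o\}$ has children $\{o\}$ and $U_1$.
- The children of $U_i$ are the cells of round $i$ and, if $i<q$, the set $U_{i+1}$.
- For $y$ in a cell, let $V_y$ be the set of its descendants in that cell. Unless $V_y=\{y\}$, its children are $\{y\}$ and the sets $V_{y'}$ for the children $y'$ of $y$ in the cell.

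By Lemma 15, every set $U$ in this tree has $|\partial U|=O(K)$.

Place each vertex $u$ of $G(\tau)$ in the bags of the smallest subtree joining the singletons that own an edge at $u$. This is a tree decomposition. The bags of $U$ and its parent intersect in $\partial U$. A leaf bag has at most five vertices, and any other bag lies in the union of the boundaries of its children. Thus $G(\tau)$ is $(C_0K,C_016^\ell K)$-decomposable.

**Counting.** Let $p(s)$ be the probability that $G(\tau_s)$ has this property. It is non-increasing in $s$, by Fact 3 and Lemma 2.

Give each segment at scale $\rho$ the length $\rho^2$, except that the very last segment may have any length in $[r^2,2r^2]$. The tree $\tau$ and its final slot then determine all the segments.

For fixed lengths, independent random segments produce a given such pair with probability $\frac43\Pr[\mathcal T=\tau]$. A tree of size $s$ has $3s+1$ empty slots. Summing over the last length and using Lemma 16, we obtain
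$$r^2c_1^{\,q(\ell+1)}\le\frac43\sum_{s=n}^{Cn}(3s+1)\Pr[|\mathcal T|=s]\,p(s)\le C\sqrt n\,p(n).$$
Since $n\ge r^4$ and $q=O(n/r^4)$, this gives $p(n)\ge\exp(-C(\ell+1)n/r^4)$. ∎

## Appendix E: Proofs of the Theorems

*Proof of Theorem 5.* **Upper bound.** Let $N=C_2k^3w$, with $C_2$ a large integer constant. By Proposition 6, for every $s\ge N$, the graph $G(\tau_s)$ is $(k,w)$-decomposable with probability at most $(2w/k)^{-1/64}$.

By Fact 4, $\Delta_n$ is the closure of a uniform word $\mathsf sW(\tau')\mathsf sW(\tau'')$ with $|\tau'|+|\tau''|=n-1$. Condition on the two sizes, and apply Lemma 8 with $m=5N$ to the larger tree. We obtain at least $(n-1)/(80N)$ conditionally independent uniform parts, each of size at least $N$.

By Lemma 2, the graph of each part is a contraction of $\Delta_n$. Hence $\Delta_n$ is $(k,w)$-decomposable with probability at most $(2w/k)^{-(n-1)/(5120N)}$.

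**Lower bound.** Take $K=\lfloor k/(2C_0)\rfloor$ and $\ell=\lfloor\log_{16}(w/k)\rfloor$. For $k\ge k_0$, we have $K\ge K_0$, $16^\ell K^4=\Theta(k^3w)$ and $\ell+1=\Theta(\log(2w/k))$.

Apply Proposition 7 to $\tau_{n-1}$. Replacing $*$ by the two poles adds at most one vertex to each bag and each intersection, so the closure is $(k,w)$-decomposable. The bound follows from $(\dagger)$. ∎

*Proof of Theorem 4.* A cage corresponds to at most $12n$ rooted triangulations, and to exactly $12n$ if its dual has no non-trivial automorphism. Let $\mathcal A\subseteq\mathcal C_n$, and let $p$ be the probability that $\Delta_n$ is dual to a cage in $\mathcal A$. By Fact 1, for large $n$,
$$p/2\le|\mathcal A|/|\mathcal C_n|\le p+e^{-cn}.$$

For (a), combine this with Lemma 1(a) and Theorem 5 for $(2k,2w)$. The term $e^{-cn}$ is absorbed because $\log(2w/k)\le k^3w$.

For (b), combine it with Lemma 1(b) and Theorem 5 for $(\lfloor k/5\rfloor,\lfloor w/5\rfloor)$, after enlarging $k_0$. In both cases, constant factors are absorbed because $n\ge Ck^3w$. ∎
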